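# TAPERED KAC PROCESSES AND OPTIMAL POISSONIZATION

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Poissonization replaces the empirical process by an infinitely divisible process, and Klaassen and Wellner (1992) showed that over a Donsker class the replacement costs $O_p(n^{-1/4})$. We determine how much of this cost is unavoidable when any infinitely divisible process that is linear in the indexing function may be used, under any coupling. This is a mean square, dimension-free form of a problem of Kolmogorov (1956), and it has an exact answer. The main results are as follows.

(i) For every $n\ge1$,
$$\sup_\mu\ \inf_D\ \mathcal W_2^2(\mu^{*n},D)=n\binom{2n}{n}4^{-n}.$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance, $\mu$ ranges over laws on $\ell_2$ of total variance at most one, and $D$ ranges over infinitely divisible laws. The minimax approximation is a tapered version of the Kac process. The worst-case mean square error of the Kac process itself is asymptotically $\sqrt2$ times as large.

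(ii) The uniform multinomial law with $n$ trials and $m$ cells is asymptotically least favorable when $m/n^{2/3}\to\infty$. It can be approximated with an error of smaller order when $m/n^{2/3}\to0$.

(iii) For couplings that do not depend on the data, tapering gives the independent bootstrap weights that are asymptotically closest to Efron's in mean square. Poisson weights again lose a factor $\sqrt2$.

We end with a lower bound in probability. For any $\epsilon_n\to0$ there is a bounded Donsker class on which every linear infinitely divisible approximation errs by more than $\epsilon_nn^{-1/4}$, with asymptotic probability at least $1-e^{-1}$. This constant is sharp.

## 1. Empirical processes and infinitely divisible processes

Let $X_1,X_2,\ldots$ be iid $P$, let $\xi_i=\delta_{X_i}-P$, and let $\mathcal F\subset L_2(P)$ be countable. Write $\|b\|_{\mathcal F}=\sup_{f\in\mathcal F}|b(f)|$. Let $N(\cdot)$ be an independent Poisson process of rate one, with arrival times $\Gamma_1<\Gamma_2<\cdots$ and $\Gamma_0=0$. Put
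$$w_n(t)\equiv Pr(\Gamma_n>t)=\sum_{k<n}e^{-t}t^k/k!,\qquad t>0.$$
The processes to be compared are
$$\mathbb X_n\equiv n^{-1/2}\sum_{i\le n}\xi_i\equiv\text{ the empirical process},$$
$$\mathbb Z_n^\circ\equiv n^{-1/2}\sum_{i\le N(n)}\xi_i\equiv\text{ the centered Kac process},$$
$$\mathbb T_n\equiv n^{-1/2}\sum_{i\ge1}w_n(\Gamma_i)\,\xi_i\equiv\text{ the tapered Kac process}.$$

**Definition 1.** We write $\mathbb Y\in ID(\mathcal F)$ if $\mathbb Y$ is indexed by the linear span of $\mathcal F$, satisfies $\mathbb Y(af+bg)=a\mathbb Y(f)+b\mathbb Y(g)$ a.s. for each $a,b,f,g$, and has infinitely divisible finite-dimensional laws.

Both $\mathbb Z_n^\circ$ and $\mathbb T_n$ belong to $ID(\mathcal F)$, being sums over the Poisson point process $\{(\Gamma_i,X_i)\}$. An infimum over approximating processes or vectors will always include all couplings.

We measure the size of $\mathcal F$ by
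$$\tau^2\equiv\sup\Big\{E\Big\|\sum_{i\le k}a_i\xi_i\Big\|_{\mathcal F}^2:\ k\ge1,\ \sum a_i^2\le1\Big\}.$$
Call $\mathcal F$ a *Hilbert class* if it consists of the functions $\langle h,\psi(\cdot)\rangle$, where $\psi$ is a square integrable map into a separable Hilbert space and $h$ runs through a countable dense subset of the unit ball. For such a class $\tau^2=E|\psi(X_1)-E\psi(X_1)|^2$ and $E\|\sum a_i\xi_i\|_{\mathcal F}^2=\tau^2\sum a_i^2$.

Set $\kappa_n\equiv n\binom{2n}{n}4^{-n}$. Then $\kappa_n$ increases, $\kappa_n/n$ decreases, and
$$\sqrt n/2\le\kappa_n\le\sqrt n,\qquad \kappa_n\sim\sqrt{n/\pi}.\tag{1}$$
The letters $c,C$ denote positive absolute constants whose values may change.

**Theorem 1.** The following hold for every $n\ge1$.

A. $E\|\mathbb X_n-\mathbb T_n\|_{\mathcal F}^2\le\tau^2\binom{2n}{n}4^{-n}$, with equality for Hilbert classes.

B. We have
$$\sup_{(\mathcal F,P):\,\tau\le1}\ \inf_{\mathbb Y\in ID(\mathcal F)}E\|\mathbb X_n-\mathbb Y\|_{\mathcal F}^2=\binom{2n}{n}4^{-n},$$
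and the supremum may be restricted to finite-dimensional Hilbert classes.

C. If $\mathbb Y$ is required to have the law of $\mathbb Z_n^\circ$, the value in B becomes $E|N(n)-n|/n$, which is asymptotic to $\sqrt{2/(\pi n)}$.

The lower bound comes from multinomial vectors. Let $Mult_m(n)$ denote the law of the cell counts when $n$ balls fall independently and uniformly into $m$ cells. For $M\sim Mult_m(n)$ define
$$\Delta(n,m)\equiv\inf\{E|M-W|^2:\ W\text{ infinitely divisible in }R^m\},$$
where $|\cdot|$ is the Euclidean norm.

**Theorem 2.** Along any sequence with $m/\sqrt n\to\infty$, where $n\ge1$ may remain bounded,
$$\Delta(n,m)\ge(1-o(1))\,\frac{\kappa_n}{1+Cn\,m^{-3/2}}.$$

**Proof of theorem 1.** Put $p_k(t)=e^{-t}t^k/k!$. Since $w_{n+1}=w_n+p_n$ and $w_{n+1}'=-p_n$,
$$\int_0^\infty(w_{n+1}^2-w_n^2)=1-\int_0^\infty p_n^2=1-\tfrac12\binom{2n}{n}4^{-n}=1-(\kappa_{n+1}-\kappa_n).$$
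Hence
$$\int_0^\infty w_n(1-w_n)=n-\int_0^\infty w_n^2=\kappa_n.\tag{2}$$
The densities of $\Gamma_1,\ldots,\Gamma_n$ sum to $w_n$, and those of all the $\Gamma_i$ sum to one. Therefore
$$E\sum_i\big(1_{[i\le n]}-w_n(\Gamma_i)\big)^2=n-2\int w_n^2+\int w_n^2=\kappa_n.$$
Conditioning on the $\Gamma_i$ gives A, by Fatou's lemma in general and by orthogonality for Hilbert classes. It also gives the upper bound in B.

Now take $P$ uniform on $\{1,\ldots,m\}$ and $\psi(j)=e_j$, the $j$th unit vector. Then $\tau\le1$. For $\mathbb Y\in ID(\mathcal F)$, the vector with coordinates $W_j=n/m+\sqrt n\,\mathbb Y(1_{\{j\}})$ is infinitely divisible, and
$$n\|\mathbb X_n-\mathbb Y\|_{\mathcal F}^2=|M-W|^2\quad\text{a.s.}$$
So B follows from theorem 2 on letting $m\to\infty$. Also, A shows that
$$\Delta(n,m)\le\kappa_n.\tag{3}$$

The upper bound in C follows by conditioning on $N(n)$. For the lower bound use the same example. We may write $W=\Pi-m^{-1}(\sum_j\Pi_j-n)\mathbf 1$, where $\mathbf 1=(1,\ldots,1)$ and the $\Pi_j$ are iid Poisson$(n/m)$. Since $M-\Pi$ has integer coordinates, $|M-\Pi|^2\ge|\sum_j\Pi_j-n|$. Thus, under every coupling,
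$$E|M-W|^2=E|M-\Pi|^2-n/m\ge E|N(n)-n|-n/m.\tag{4}$$
Let $m\to\infty$. □

Statement (i) of the introduction follows, because orthogonal projection of $\ell_2$ onto $R^m$ preserves infinite divisibility and does not increase distances.

To prove theorem 2 we round each coordinate of $W$ to an integer. The sum of the rounded coordinates will be nearly compound Poisson, whereas the coordinates of $M$ have a fixed sum. Averaging over the rounding threshold recovers the exact constant. For $0<u<1$ and an integrable random variable $V$, put
$$r_u(y)=\lceil y-u\rceil,\qquad \rho_u(y)=uy_++(1-u)y_-,\qquad c_u(V)=\inf_{t\in R}E\rho_u(t-V).$$
The function $\rho_u$ is convex, subadditive and 1-Lipschitz. The function $r_u$ is nondecreasing, vanishes on $(u-1,u]$, and commutes with integer translations. Moreover $\int_0^1r_u(y)\,du=y$.

**Lemma 1.** For real $y$ and integer $k$,
$$(y-k)^2\ge2\int_0^1\rho_u(r_u(y)-k)\,du.\tag{5}$$
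If $V$ is integrable with distribution function $F$, then
$$2\int_0^1c_u(V)\,du=\int_{-\infty}^\infty F(1-F).\tag{6}$$

**Proof.** We may assume $0\le y<1$, so that $r_u(y)=1_{[u<y]}$. The right side of (5) is $y^2+|k|$ when $k\le0$, and $(1-y)^2+k-1$ when $k\ge1$. This proves (5).

Next, $E\rho_u(t-V)=u\int_{-\infty}^tF+(1-u)\int_t^\infty(1-F)$. Its minimum, attained at a $(1-u)$-quantile, is $\int\min\{uF,(1-u)(1-F)\}$. As a function of $u$, the integrand is a triangle of base one and height $F(1-F)$. This proves (6). □

Call $K$ *integer compound Poisson* if it is the sum of a Poisson number of iid integer-valued variables. Both signs are allowed, but no constant may be added.

**Lemma 2.** If $K$ is integer compound Poisson and $k\ge0$ is an integer, then $E\rho_u(K-k)\ge c_u(\Gamma_k)$. Moreover, for $0<\eta<1/4$,
$$2\int_\eta^{1-\eta}c_u(\Gamma_k)\,du\ge(1-4\eta)\kappa_k.$$

**Proof.** We may assume $E|K|<\infty$. Separate the positive and negative jumps to write $K=K^+-K^-$ with independent terms. Let $\nu_j$ be the intensity of jumps of size $j\ge1$. We can represent $K^+$ as $\sum_jjP_{j,l_j}$, where $P_{j,1},\ldots,P_{j,j}$ are Poisson$(\nu_j)$, $l_j$ is uniform on $\{1,\ldots,j\}$, and all these variables are independent. Averaging over the $l_j$ gives $\sum_{j,l}P_{j,l}$, which is Poisson with mean $\mu=EK^+$. By Jensen's inequality, for integers $i\ge0$,
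$$E\rho_u(K^+-i)\ge E\rho_u(N(\mu)-i)=E\rho_u(\mu-\Gamma_i).$$
The equality holds because the two arguments have the same mean and
$$E(N(\mu)-i)_+=\int_0^\mu Pr(\Gamma_i\le s)\,ds=E(\mu-\Gamma_i)_+.$$
For $i\ge k$, conditioning on $\Gamma_i-\Gamma_k$ shows that $E\rho_u(\mu-\Gamma_i)\ge c_u(\Gamma_k)$. Now condition on $K^-$ and take $i=k+K^-$.

By (2) and (6), $2\int_0^1c_u(\Gamma_k)\,du=\kappa_k$. Also $c_u(\Gamma_k)\le\frac12E|k-\Gamma_k|\le\sqrt k/2\le\kappa_k$. The second assertion follows. □

After enlarging the probability space, an infinitely divisible vector is the value at time one of a Lévy process. We write $\sum_x$ for a sum over the jumps of this process up to time one. Put $[y]=r_{1/2}(y)$ and $\tilde y=y-[y]$, so that $|\tilde y|$ is the distance from $y$ to the integers.

**Lemma 3.** (Rounding a sum of jumps) Let $0<\eta<1/2$. There are $\epsilon_\eta>0$ and $C_\eta<\infty$ with the following property. If $Y$ is real and infinitely divisible, and $E\tilde Y^2\le\epsilon\le\epsilon_\eta$, then for some integer $b$
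$$E\Big(Y-b-\sum_x[x]\Big)^2\le C\epsilon,\tag{7}$$
$$\int_\eta^{1-\eta}E\Big|r_u(Y)-b-\sum_xr_u(x)\Big|\,du\le C_\eta\,\epsilon^{5/4}.\tag{8}$$

**Proof.** Let $\sigma^2$ and $\nu$ be the Gaussian variance and the Lévy measure of $Y$. We have $|Ee^{2\pi iY}|\ge1-2\pi^2\epsilon$ and $1-\cos2\pi x\ge8\tilde x^2$. The Lévy–Khintchine formula therefore gives
$$v\equiv\sigma^2+\int\tilde x^2\,\nu(dx)\le C\epsilon.$$
The variable $Y-\sum_x[x]$ comes from a Lévy process with jumps $\tilde x$, so it has variance $v$. It is congruent to $Y$ modulo one, so its mean is within $\sqrt v+\sqrt\epsilon$ of an integer $b$. This proves (7), and also (8) if $\epsilon=0$.

Let $R=Y-b-\sum_x[x]$. The variable inside the absolute value in (8) is $D_u=r_u(R)-\sum_xr_u(\tilde x)$. Put $\theta=\epsilon^{1/8}$, which we may assume is less than $\eta$. Let $y_1,\ldots,y_J$ be those $\tilde x$ with $|\tilde x|>\theta$. Then $J$ is Poisson with mean $\mu\le v/\theta^2\le C\epsilon^{3/4}$, and $Q=R-\sum_ly_l$ is independent of these jumps. We have $|EQ|\le C\sqrt\epsilon+v/\theta\le C\sqrt\epsilon$ and $Var\,Q\le v$, and the fourth cumulant of $Q$ is at most $\theta^2v$. Hence
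$$E|Q|\le C\epsilon^{1/2},\qquad EQ^4\le C\epsilon^{5/4}.$$
For $\eta\le u\le1-\eta$ we have $D_u=r_u(Q+\sum_ly_l)-\sum_lr_u(y_l)$. If $J=0$, then $|D_u|\le C_\eta Q^4$. If $J=1$, then $\int_\eta^{1-\eta}|D_u|\,du\le|Q|$. If $J\ge2$, then $|D_u|\le|Q|+2J$. The left side of (8) is thus at most $C_\eta EQ^4+\mu E|Q|+2\mu^2$, which proves (8). □

A large positive shift $b$ would make lemma 2 useless. The next lemma bounds the shift, and is the source of the exponent $2/3$.

**Lemma 4.** Let $b$ be an integer, $K$ integer compound Poisson, $B\sim$ Binomial$(n,1/m)$, and $\lambda=n/m$. If $E|b+K-B|\le\epsilon$ and $\epsilon+1/m\le c$, then
$$b\le C(\lambda^{3/2}\epsilon+\lambda^2/m).$$

**Proof.** Let $q=\lceil4\sqrt{\lambda\vee1}\,\rceil$ and $h=\pi/q$. With $\nu_k$ the jump intensities of $K$, set
$$D(t)=ibt+\sum_k\nu_k(e^{itk}-1)-\lambda(e^{it}-1).$$
The characteristic functions of $b+K$ and $B$ differ by at most $|t|\epsilon$. Those of $B$ and Poisson$(\lambda)$ differ by at most $n|1+z-e^z|\le\lambda t^2/(2m)$, where $z=(e^{it}-1)/m$. For $|t|\le4h$ we have $\lambda t^2\le\pi^2$, so the Poisson characteristic function has modulus at least $e^{-\pi^2/2}$. Thus $|e^{D(t)}-1|\le C(h\epsilon+1/m)$ on this interval. Since $D$ is continuous and $D(0)=0$, for small enough $c$ we obtain
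$$|D(t)|\le C(h\epsilon+1/m),\qquad|t|\le4h.\tag{a}$$

Consider $g(y)=\prod_{l=-1}^2\sin(h(y-l))$. It has period $q$, vanishes at $-1,0,1,2$, and is positive at $3,\ldots,q-2$. So $g\ge0$ on the integers. Also $g'(0)=h\sin^2h\,\sin2h\ge ch^4$. Expanding the product gives $g(y)=\sum_sa_se^{it_sy}$ with $|t_s|\le4h$ and $\sum|a_s|\le1$. Consequently
$$\sum_sa_sD(t_s)=bg'(0)+\sum_k\nu_kg(k)\ge bg'(0).$$
By (a), $b\le C(q^3\epsilon+q^4/m)$. This is the assertion when $\lambda\ge1$. When $\lambda<1$ we have $q=4$, so $b<1$ for small $c$, and hence $b\le0$. □

**Proof of theorem 2.** Let $W$ be infinitely divisible and put $d=E|M-W|^2$. We may assume $d\le\kappa_n\le\sqrt n$. Fix $0<\eta<1/4$, and then a small $\delta>0$. All $o(\cdot)$ terms below are uniform in $W$.

Let $\epsilon_j=E(M_j-W_j)^2$ and $\mathcal J=\{j:\epsilon_j\le\delta\}$. The proportion $p$ of indices outside $\mathcal J$ is at most $\sqrt n/(\delta m)\to0$. Let $\ell$ be an integer median of $L=\sum_{j\in\mathcal J}M_j$, which is Binomial$(n,1-p)$. Then
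$$E|L-\ell|\le\sqrt{np}=o(\kappa_n),\qquad \ell\ge n(1-2p),\tag{a}$$
the second bound by Markov's inequality.

For $j\in\mathcal J$, lemma 3 applies to $W_j$ with $\epsilon=\epsilon_j$ and supplies an integer $b_j$. By (7), the integer-valued variable $b_j+\sum_x[x_j]-M_j$ has second moment, and hence first absolute moment, at most $C\epsilon_j$. By lemma 4,
$$b\equiv\sum_{j\in\mathcal J}b_j\le C(\lambda^{3/2}d+\lambda^2),\qquad\lambda=n/m.$$
Since $\lambda^2/n\to0$, (a) gives
$$\ell-b\ge(1-\beta)n,\qquad\text{where }0\le\beta=C\sqrt n\,m^{-3/2}d+o(1).\tag{b}$$

For each $u$, the variable $K_u=\sum_x\sum_{j\in\mathcal J}r_u(x_j)$ is integer compound Poisson. By (5) and subadditivity, and then by (8) and (a),
$$\begin{aligned}
d&\ge2\int_\eta^{1-\eta}E\rho_u\Big(\sum_{j\in\mathcal J}r_u(W_j)-L\Big)\,du\\
&\ge2\int_\eta^{1-\eta}E\rho_u\big(K_u-(\ell-b)\big)\,du-2C_\eta\delta^{1/4}d-o(\kappa_n).
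\end{aligned}$$
If $\beta<1$, lemma 2 bounds the first term on the last line below by $(1-4\eta)\kappa_{\ell-b}$. By (b) and the monotonicity of $\kappa_k$ and $\kappa_k/k$, this is at least $(1-4\eta)(1-\beta)\kappa_n$. The latter bound is trivial if $\beta\ge1$. Using $\kappa_n\le\sqrt n$, we arrive at
$$\big(1+2C_\eta\delta^{1/4}+Cn\,m^{-3/2}\big)\,d\ge(1-4\eta-o(1))\,\kappa_n.$$
The constant $C$ does not depend on $\eta$ or $\delta$. Pass to the limit along the sequence, then let $\delta\downarrow0$, and finally let $\eta\downarrow0$. □

**Remarks:** The Poissonized process is due to Kac (1949). Its $O_p(n^{-1/4})$ error over Donsker classes is in proposition 1 of Klaassen and Wellner (1992) and its proof. Tapering retains this rate. If $\Gamma_n'$ is an independent copy of $\Gamma_n$, then $\sqrt n\,\mathbb T_n$ is the average over $\Gamma_n'$ of $\sum_{i\le N(\Gamma_n')}\xi_i$. Since $N(\Gamma_n')$ has mean $n$ and variance $2n$,
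$$E\|\mathbb X_n-\mathbb T_n\|_{\mathcal F}\le(2/n)^{1/4}\sup_kE\|\mathbb X_k\|_{\mathcal F}.$$

Kolmogorov (1956) posed the approximation problem on the line, for the uniform distance between distribution functions. There suitably centered accompanying laws give the order $n^{-1/3}$ (Le Cam (1965)), and Arak found the minimax order $n^{-2/3}$; see Arak and Zaitsev (1988). Using lattice laws together with positivity of the Lévy measure, as in lemma 4, belongs to that tradition. Lattices also give lower bounds for Gaussian approximation in $\mathcal W_2$; see Zhai (2018). For infinitely divisible approximation in higher dimensions see Bakštys and Paulauskas (1987), Götze, Zaitsev and Zaporozhets (2019), and Götze and Zaitsev (2021). The last paper treats polyhedra in Hilbert space, with constants depending on the number of faces. We know of no earlier determination of the value in theorem 1.

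Lemma 1 is a lattice form of mixture representations of quadratic loss that are familiar in forecasting; see Schervish (1989) and Ehm, Gneiting, Jordan and Krüger (2016).

## 2. Multinomial vectors and the critical dimension

When there are few cells, one can do better by using jumps that preserve the total count.

**Theorem 3.** For all $n,m\ge1$,
$$\Delta(n,m)\le C\big(\sqrt m+m^{3/2}/\sqrt n\big).\tag{1}$$
Consequently
$$\frac{\Delta(n,m)}{\kappa_n}\to\begin{cases}1&\text{if }m/n^{2/3}\to\infty,\\[2pt]0&\text{if }m/n^{2/3}\to0.\end{cases}$$
If $m/\sqrt n\to\infty$, then $\Delta(n,m)$ is of exact order $\min\{\sqrt n,\ m^{3/2}/\sqrt n\}$.

**Proof.** The consequences follow from (1), (1.3) and theorem 2. For (1) we need two couplings.

**Claim 1.** Let $\lambda\ge1$ be an integer. Let $A\sim$ Poisson$(\lambda/6)$ and $B\sim$ Poisson$(\lambda/3)$ be independent. Then $V=\lambda+2A-B$ can be coupled with $\Pi\sim$ Poisson$(\lambda)$ so that $E(\Pi-V)^2\le C\lambda^{-1/2}$.

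**Proof.** We may assume that $\lambda$ is large. Each of $\Pi,V$ is a sum of $\lambda$ iid copies of a fixed integer-valued variable having maximal span one, exponential moments, and first three cumulants equal to one. Write $z_j=(j-\lambda)/\sqrt\lambda$ and let $\varphi$ be the standard normal density. The local Edgeworth expansion (Petrov (1975), chapter VII, theorem 13) states that for such a sum $S$ and any fixed $k$, uniformly in $j$,
$$\sqrt\lambda\,Pr(S=j)=\varphi(z_j)\Big(1+\sum_{l=1}^k\lambda^{-l/2}Q_l(z_j)\Big)+o(\lambda^{-k/2}).$$
Here $Q_l$ is a polynomial determined by the cumulants of order at most $l+2$. The two polynomials $Q_1$ agree. So, for some fixed $a$,
$$|Pr(\Pi=j)-Pr(V=j)|\le C\lambda^{-3/2}(1+|z_j|)^a\varphi(z_j)+C\lambda^{-8}.$$
Both laws have exponentially small mass outside $[0,2\lambda]$. Summing over the left tail if $j\le\lambda$, and over the right tail otherwise, shows that their distribution functions $F,G$ satisfy
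$$|F(j)-G(j)|\le C\lambda^{-1}(1+|z_j|)^a\varphi(z_j)+C\lambda^{-7}.\tag{a}$$
Uniformly for $|z_j|\le3\sqrt{\log\lambda}+1$, the expansion also gives $Pr(\Pi=j+1)\sim Pr(\Pi=j)\sim\lambda^{-1/2}\varphi(z_j)$. This is of larger order than the right side of (a). Hence $F(j-1)<G(j)<F(j+1)$ in this range.

Use the quantile coupling. On $\Omega_1=[\,|\Pi-\lambda|\le3\sqrt{\lambda\log\lambda}\,]$ we then have $|\Pi-V|\le1$. Moreover,
$$Pr(\Pi=j,\ V\ne j)\le|F(j)-G(j)|+|F(j-1)-G(j-1)|.$$
By (a), $E(\Pi-V)^21_{\Omega_1}\le C\lambda^{-1/2}$. Finally, $Pr(\Omega_1^c)\le C\lambda^{-4}$ by Bernstein's inequality, and $E(\Pi-V)^4\le C\lambda^2$. The Cauchy–Schwarz inequality completes the proof. □

**Claim 2.** Let $H\sim Mult_m(s)$ and $0\le s'<s$. Let $U_1,\ldots,U_{s-s'}$ be iid uniform cells, independent of $H$. Using additional independent randomization, one can construct $H'\sim Mult_m(s')$ with
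$$E\Big|H-H'-\sum_ie_{U_i}\Big|^2\le4\sqrt m\,t+8t^2,\qquad t=\sqrt s-\sqrt{s'}.$$

**Proof.** Remove balls one at a time. At step $i$, let $p^{(i)}$ be the vector of cell proportions among the $s_i=s-i+1$ remaining balls. Given the past, choose a cell $I_i$ with law $p^{(i)}$, maximally coupled with $U_i$, and remove a ball from it.

This is uniform deletion, so the remaining counts are multinomial at each step. Hence $E|p^{(i)}-\mathbf 1/m|^2\le1/s_i$ and
$$E|e_{I_i}-e_{U_i}|^2=2Pr(I_i\ne U_i)\le\sqrt{m/s_i}.$$
The conditional mean of $e_{I_i}-e_{U_i}$ is $p^{(i)}-\mathbf 1/m$. Since $\sum_is_i^{-1/2}\le2t$, the martingale part of $\sum_i(e_{I_i}-e_{U_i})$ has second moment at most $2\sqrt m\,t$, and its compensator has $L_2$ norm at most $2t$. □

We now prove (1). Write $n=\lambda m+n_0$ with integers $\lambda\ge0$ and $0\le n_0<m$. Shifting an approximation to have the correct mean does not increase its error. Adding independent approximations with correct means therefore gives
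$$\Delta(n,m)\le\Delta(\lambda m,m)+\Delta(n_0,m)\le\Delta(\lambda m,m)+\sqrt m.$$
So we may assume $n=\lambda m$ with $\lambda\ge1$.

Take $m$ independent copies $(\Pi_j,A_j,B_j,V_j)$ of the coupling in claim 1, and from now on let $\Pi,A,B,V$ denote the resulting vectors. Put
$$k=\sum_j\Pi_j-n,\qquad k'=\sum_jV_j-n=2\sum_jA_j-\sum_jB_j.$$
The differences $\Pi_j-V_j$ are independent and centered, so
$$E(k-k')^2=E|\Pi-V|^2\le Cm\lambda^{-1/2}.\tag{b}$$
Let $U_i$, indexed by all integers $i$, be iid uniform cells independent of these vectors. Define a two-sided walk by $S(0)=0$ and $S(i)-S(i-1)=e_{U_i}$.

We adjust $\Pi$ to have total $n$. If $k\le0$, put $M=\Pi-S(k)$. If $k>0$, obtain $M$ from claim 2, conditionally on $\sum\Pi_j$, using $U_1,\ldots,U_k$. Then $M\sim Mult_m(n)$.

Similarly we adjust $B$ to have total $2\sum A_j$. If $k'\ge0$, put $B'=B+S(k')$. If $k'<0$, obtain $B'$ from claim 2, conditionally on $A$ and $\sum B_j$, using $U_{k'+1},\ldots,U_0$. Given $A$, the vector $B'$ has law $Mult_m(2\sum A_j)$. Therefore
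$$W\equiv\lambda\mathbf 1+2A-B'$$
is infinitely divisible. Indeed, $W-\lambda\mathbf 1$ is distributed as the sum of a Poisson$(n/6)$ number of independent copies of $2e_{U_1}-e_{U_2}-e_{U_3}$.

In both applications of claim 2 we have $Et^2\le C$. This follows from $|\sqrt y-\sqrt\mu|\le|y-\mu|/\sqrt\mu$, with $\mu=n$ and $\mu=n/3$ respectively. So the errors $R_1=\Pi-M-S(k)$ and $R_2=B'-B-S(k')$ have second moments at most $C\sqrt m$. Finally,
$$M-W=(\Pi-V)-R_1+R_2-\big(S(k)-S(k')\big),$$
and $|S(k)-S(k')|\le|k-k'|$. Now (b) yields (1). □

**Remarks:** The jumps $2e_{U_1}-e_{U_2}-e_{U_3}$ preserve the lattice and the total count, and they match the second and third cumulants of the multinomial vector. Theorem 2 shows that when $\sqrt n\ll m\ll n^{2/3}$, no other infinitely divisible law improves the order of the error. We have not determined the limit of $\Delta(n,m)/\kappa_n$ when $m/n^{2/3}$ has a finite positive limit.

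## 3. The bootstrap with independent weights

Let $\mathbb P_n$ be the empirical measure. For a weight vector $W\in R^n$, let $\bar W$ be the average of its coordinates and $W^\circ=W-\bar W\mathbf 1$. The weighted bootstrap process is
$$\mathbb X_n^W\equiv n^{-1/2}\sum_{j=1}^nW_j(\delta_{X_j}-\mathbb P_n)=n^{-1/2}\sum_{j=1}^nW_j^\circ\,\xi_j.$$
Efron's bootstrap process is $\mathbb X_n^\#=\mathbb X_n^M$ with $M\sim Mult_n(n)$. Throughout this section the pair $(M,W)$ is independent of the data. Then
$$E\|\mathbb X_n^\#-\mathbb X_n^W\|_{\mathcal F}^2\le\tau^2n^{-1}E|M^\circ-W^\circ|^2,\tag{1}$$
with equality for Hilbert classes, and in particular for the mean of a single function.

Write $M=\sum_{i\le n}e_{U_i}$, with $U_1,U_2,\ldots$ iid uniform on $\{1,\ldots,n\}$ and independent of $N(\cdot)$. The *tapered weights* are
$$W_j=\sum_{i\ge1}w_n(\Gamma_i)1_{[U_i=j]},\qquad j=1,\ldots,n.\tag{2}$$
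By Poisson splitting they are iid. They are nonnegative and have mean one.

**Theorem 4.** Let $\mathcal F$ be a Hilbert class with $\tau>0$. As $n\to\infty$, the infimum of $E\|\mathbb X_n^\#-\mathbb X_n^W\|_{\mathcal F}^2$ is asymptotic to:

A. $\tau^2/\sqrt{\pi n}$, over all $W$ with independent coordinates, identically distributed or not;

B. $\tau^2/\sqrt{\pi n}$, over all infinitely divisible $W$;

C. $\sqrt2\,\tau^2/\sqrt{\pi n}$, over all $W$ with iid Poisson(1) coordinates.

The weights (2) are asymptotically optimal in both A and B.

**Proof.** By equality in (1), it suffices to study $E|M^\circ-W^\circ|^2$. For the weights (2) this is $(1-1/n)\kappa_n$, by theorem 1.A. If $W$ is infinitely divisible, so is $W^\circ+\mathbf 1$, and B follows from theorem 2 with $m=n$. Part C follows from (1.4), which is an equality for the coupling $\Pi=\sum_{i\le N(n)}e_{U_i}$.

It remains to prove the lower bound in A. Let the $W_j$ be independent. We may assume $n\ge2$ and $E|M^\circ-W^\circ|^2\le\sqrt n$, so that $E|W^\circ|^2=O(n)$. The differences $W_i-W_j$ are then square integrable, and by independence so are the $W_j$. Also
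$$(1-1/n)\sum_jVar\,W_j\le E|W^\circ|^2=O(n).$$
Add a common constant to the weights so that $E\bar W=1$. Then
$$E|M-W|^2=E|M^\circ-W^\circ|^2+n\,Var\,\bar W=E|M^\circ-W^\circ|^2+O(1).\tag{a}$$

Fix $u\in(0,1)$ and put $G_j=r_u(W_j)$. We have $|G_j-M_j|\le C_u|W_j-M_j|$ and $E|M-\Pi|^2=O(\sqrt n)$ for the Poisson vector above. Hence $\sum_jE(G_j-\Pi_j)^2=O(\sqrt n)$.

Replace the pairs $(G_j,\Pi_j)$ by independent pairs with the same individual laws. The laws of $\sum G_j$ and $\sum\Pi_j$ do not change, and their difference now has variance $O(\sqrt n)$. Thus
$$E\rho_u\Big(\sum_jG_j-n\Big)\ge\inf_tE\rho_u(N(n)-t)-O(n^{1/4})=\sqrt n\,\big(c_u(Z)+o(1)\big),\tag{b}$$
where $Z$ is standard normal. Here we used the convergence of $(N(n)-n)/\sqrt n$ to $Z$ in the Wasserstein distance of order one. By (1.5), subadditivity, (b), Fatou's lemma and (1.6),
$$\liminf_n n^{-1/2}E|M-W|^2\ge2\int_0^1c_u(Z)\,du=\int\Phi(1-\Phi)=\pi^{-1/2},$$
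where $\Phi$ is the distribution function of $Z$. Together with (a), this proves A. □

**Remarks:** Klaassen and Wellner (1992) coupled multinomial and Poisson weights in their proof of the theorem of Giné and Zinn (1990). Poisson weights are also the usual substitute for Efron's weights when observations must be processed separately; see Oza and Russell (2001). Theorem 4 concerns closeness to Efron's process, and makes no claim about coverage probabilities.

## 4. A fixed Donsker class and bounds in probability

The least favorable classes of theorem 1 vary with $n$. For a single class we have the following result, which needs no moment assumption on the approximating processes.

**Theorem 5.** Let $0<\epsilon_n\to0$. There are $P$ and a uniformly bounded $P$-Donsker Hilbert class $\mathcal F$ such that, for all $\mathbb Y_n\in ID(\mathcal F)$ and all couplings,
$$\liminf_{n\to\infty}Pr\big(n^{1/4}\|\mathbb X_n-\mathbb Y_n\|_{\mathcal F}>\epsilon_n\big)\ge1-e^{-1}.$$
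For no class can $1-e^{-1}$ be replaced by a larger constant.

**Proof.** For the last assertion, sum a Poisson(1) number of independent copies of $\mathbb X_n$, taking the first copy to be $\mathbb X_n$ itself. The sum equals $\mathbb X_n$ with probability at least $e^{-1}$.

For the first assertion we may assume $\epsilon_n\ge n^{-1/2}$. By lemma 5 below there is $m(n)$ such that, for $m\ge m(n)$, $M\sim Mult_m(n)$ and every infinitely divisible $W$,
$$Pr(|M-W|^2\le\epsilon_n\sqrt n)\le e^{-1}+C\epsilon_n.\tag{a}$$
For $l\ge1$ let $m_l$ be the largest $m(n)$ among the finitely many $n$ with $\sqrt{\epsilon_n}>2^{-l-1}$, or one if there are none. Let $P$ be uniform on $(0,1]$, and put
$$\psi(y)=\big(2^{-l}e_{\lceil m_ly\rceil}\big)_{l\ge1}\in\bigoplus_lR^{m_l}.$$
Form $\mathcal F$ from the finitely supported rational vectors in the unit ball. It is bounded by one, and it is Donsker by the central limit theorem for square integrable Hilbert-valued variables.

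For large $n$ choose $l$ with $2^{-l-1}<\sqrt{\epsilon_n}\le2^{-l}$. Then $m_l\ge m(n)$. Restricting to the $l$th block gives, as in the proof of theorem 1,
$$\|\mathbb X_n-\mathbb Y_n\|_{\mathcal F}\ge\sqrt{\epsilon_n/n}\ |M-W|,$$
with $M\sim Mult_{m_l}(n)$ and $W$ infinitely divisible. Apply (a). □

**Lemma 5.** For fixed $n\ge1$ and $r\ge1$, and $M\sim Mult_m(n)$,
$$\limsup_{m\to\infty}\ \sup_WPr(|M-W|^2\le r)\le e^{-1}+Cr/\sqrt n,$$
where the supremum is over all infinitely divisible $W$ and all couplings.

**Proof.** Put $\Omega_0=[\,|M-W|^2\le r\,]$ and $R=n+\sqrt r$, so that $|W|\le R$ on $\Omega_0$. We may assume $Pr(\Omega_0)\ge e^{-1}$. Let $\Sigma$ and $\nu$ be the Gaussian covariance and the Lévy measure of $W$.

*Step 1: a bound on the Lévy measure.* Let $H=\operatorname{tr}\Sigma+\int(1\wedge|x|^2)\,\nu(dx)$. Let $g$ be standard Gaussian in $R^m$, with coordinates $g_l$ in an eigenbasis of $\Sigma$. The characteristic function of $W$ at $g$ has modulus $e^{-H\bar\Psi}$, where $\bar\Psi$ is an average, with nonrandom weights, of the variables
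$$g_l^2/2\qquad\text{and}\qquad(1-\cos\langle g,x\rangle)/(1\wedge|x|^2).$$
Each such variable $\Psi$ satisfies $Pr(\Psi\le t)\le C\sqrt t$. For the second type, the event forces a standard normal variable to lie within $C\sqrt t\,(1\wedge|x|)/|x|$ of a lattice with spacing $2\pi/|x|$, which gives this bound. Hence $Ee^{-H\Psi}\le C/\sqrt H$, and Jensen's inequality yields
$$e^{-1-R^2/2}\le Ee^{-|W|^2/2}\le Ee^{-H\bar\Psi}\le C/\sqrt H.$$
So $H\le H_0$, where $H_0$ depends only on $R$.

*Step 2: removal of large jumps.* Fix a large integer $T$, and call a jump large if $|x|>1$. Choose closed balls of radius $R$ successively, as long as possible, so that each covers previously uncovered large jumps of $\nu$-mass exceeding $1/T$. There are at most $TH_0$ balls.

Let $\nu'$ be the restriction of $\nu$ to the uncovered large jumps. It gives mass at most $1/T$ to every ball of radius $R$. By the Mecke formula for Poisson processes, the probability that an uncovered large jump occurs and $|W|\le R$ is at most
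$$\int Pr(|W+x|\le R)\,\nu'(dx)\le1/T.$$
Delete the uncovered large jumps. From every other large jump subtract the center of the first ball containing it. Let $Y$ be the centered value at time one of the resulting Lévy process. Then $E|Y|^2\le R^2H_0$.

After removing from $\Omega_0$ an event of probability $O_R(1/T)$, there are no uncovered large jumps, there are at most $T$ large jumps, and $|Y|\le T$. On the remaining event $\Omega_1$, the vector $W-Y$ belongs to a nonrandom set $\mathcal A$ of at most $(TH_0+1)^T$ vectors, each of norm at most $R+T$.

*Step 3: rounding.* Fix a small $\delta>0$. Let $\mathcal J$ consist of the $j$ such that $EY_j^2\le\delta$ and $|a_j|\le1/6$ for all $a\in\mathcal A$. The number of other indices is bounded independently of $m$ and $W$. Thus $\sum_{j\in\mathcal J}M_j=n$ with probability tending to one.

For $j\in\mathcal J$ apply lemma 3 to $Y_j$, with $\eta=1/3$ and $\epsilon=EY_j^2$. The shift $b_j$ is zero for small $\delta$. Indeed, summing over the jumps of $Y$, we have $E(b_j+\sum_x[x_j])^2\le C\delta$ by (1.7), while $\sum_x[x_j]=0$ with probability at least $e^{-4\delta}$. By (1.8) there are $u\in[1/3,2/3]$ and an integer compound Poisson variable $K$ such that
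$$Pr\Big(\sum_{j\in\mathcal J}r_u(Y_j)\ne K\Big)\le C\delta^{1/4}R^2H_0.$$
On $\Omega_1$, if $j\in\mathcal J$ and $r_u(Y_j)\ne M_j$, then $|W_j-M_j|\ge1/6$ and
$$|r_u(Y_j)-M_j|\le|W_j-M_j|+7/6\le48(W_j-M_j)^2.$$
With $s=48r$, it follows that
$$Pr(\Omega_0)\le Pr(|K-n|\le s)+O_R(1/T+\delta^{1/4})+o(1).\tag{a}$$

*Step 4: anticoncentration.* We show that $Pr(|K-n|\le s)\le e^{-1}+Cs/\sqrt n$. Conditioning on the negative jumps only increases $n$, so we may suppose all jumps are positive. We may also suppose $s\le n/4$.

Write $K=K_0+J_1+\cdots+J_L$, where $K_0$ collects the jumps of size at most $2s$, the $J_i$ are iid and exceed $2s$, and $L$ is an independent Poisson variable. The events $[\,|K_0+J_1+\cdots+J_l-n|\le s\,]$, $l\ge1$, are disjoint, and $Pr(L=l)\le e^{-1}$ for $l\ge1$. Hence
$$Pr(|K-n|\le s)\le e^{-1}+Pr(|K_0-n|\le s).$$
The mean $\mu$ and variance $v$ of $K_0$ satisfy $\mu\le v\le2s\mu$. If $\mu\le n/2$, Chebyshev's inequality bounds the last probability by $16s/n$. Otherwise $v\ge n/2$. The Berry–Esseen bound for a compound Poisson law with Lévy measure $\nu_0$ is $Cv^{-3/2}\int|x|^3\,d\nu_0$, which for $K_0$ is at most $Cs/\sqrt v$. The approximating normal law also gives the interval mass at most $Cs/\sqrt v$. This proves the asserted bound.

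In (a), let $m\to\infty$, and then $T\to\infty$ and $\delta\downarrow0$. □

**Remarks:** Step 1 is a dimension-free concentration function estimate of the kind found in Le Cam (1965). The disjointness argument of step 4 is a Poisson form of the antichain argument of Erdős (1945). The lower bounds of theorems 1 and 5 use the linearity in definition 1. We do not know whether nonlinear infinitely divisible processes indexed by $\mathcal F$ can achieve a better order.

## References

Arak, T. V. and A. Yu. Zaitsev (1988). Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.*, **174**.

Bakštys, G. A. and V. I. Paulauskas (1987). On the approximation of distributions of sums of independent Banach-space-valued random elements with infinitely divisible laws. *Dokl. Akad. Nauk SSSR*, **293**, 1036–1038.

Ehm, W., T. Gneiting, A. Jordan and F. Krüger (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. Roy. Statist. Soc. B*, **78**, 505–562.

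Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, **51**, 898–902.

Giné, E. and J. Zinn (1990). Bootstrapping general empirical measures. *Ann. Probability*, **18**, 851–869.

Götze, F. and A. Yu. Zaitsev (2021). Convergence to infinite-dimensional compound Poisson distributions on convex polyhedra. arXiv:2109.11845.

Götze, F., A. Yu. Zaitsev and D. Zaporozhets (2019). An improved multivariate version of Kolmogorov's second uniform limit theorem. arXiv:1912.13296.

Kac, M. (1949). On deviations between theoretical and empirical distributions. *Proc. Natl. Acad. Sci.*, **35**, 252–257.

Klaassen, C. A. J. and J. A. Wellner (1992). Kac empirical processes and the bootstrap. *Probability in Banach Spaces*, **8**, 411–429, Birkhäuser, Boston.

Kolmogorov, A. N. (1956). Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.*, **1**, 384–394.

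Le Cam, L. (1965). On the distribution of sums of independent random variables. *Bernoulli, Bayes, Laplace Anniversary Volume*, 179–202, Springer, New York.

Oza, N. C. and S. Russell (2001). Online bagging and boosting. *Proc. Eighth International Workshop on Artificial Intelligence and Statistics*.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, New York.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.*, **17**, 1856–1879.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Th. Rel. Fields*, **170**, 821–845.
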